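\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Vio}{\mathrm{Vio}}
\newcommand{\iprod}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Shifted Augmented Lagrangian Methods: Logarithmic Regret When Strongly Convex Long-term Constraints Have a Linear Price}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online convex optimization over a bounded set with adversarial Lipschitz convex losses. The constraints vary with time, are Lipschitz and strongly convex, and have a common feasible point. Their \emph{price} $P$ is the amount by which they raise the best total loss in hindsight. We give a shifted augmented Lagrangian method that knows the horizon $T$ and the problem constants, but not $P$. Its long-term (signed) violation is $O(\log T)$ and its regret is $O(\min\{\sqrt T,\,T\log T/P\})$. Both are therefore logarithmic whenever $P=\Omega(T)$, even for linear losses arriving in the worst order. The bounds do not depend on the dimension and need no Slater condition. We extend them to a known feedback delay $\tau$, which multiplies the logarithmic terms by $\tau+1$. High-dimensional lower bounds match both logarithmic terms up to absolute constants, in explicit ranges of price and curvature. Finally, we show that the gain requires the constraints to be long-term. An algorithm that is always feasible has regret $\Omega(\sqrt T)$, even for one known constraint with $P=\Omega(T)$.
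\end{abstract}

\section{Introduction}
Online convex optimization (OCO) models a decision maker who must act before the data of the current round are known. When the constraints also vary with time, two quantities measure performance. The \emph{regret} compares the total loss with that of the best fixed feasible decision. The \emph{long-term violation} is the signed sum of the constraint values. A stricter measure, the \emph{clipped violation}, sums only their positive parts.

For a known feasible set, projected gradient descent has regret $O(\sqrt T)$ \cite{Zi}, and linear losses allow nothing better \cite{ABRT}. Strongly convex losses allow $O(\log T)$ \cite{HAK}. Huang et al.\ \cite{HLGS} showed that a curved feasible set also gives logarithmic regret for linear losses, provided that the average loss vector stays away from zero \emph{at every time}. Fixed constraints were relaxed to long-term ones in \cite{MJY} to avoid projections. Under Slater's condition, $O(\sqrt T)$ regret and $O(1)$ violation were later obtained for that problem \cite{YN}.

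For time-varying constraints, one cannot compete with decisions that are feasible only on average \cite{MTY}, so the usual benchmark is feasible in every round. Under Slater's condition, $O(\sqrt T)$ regret and long-term violation were proved in \cite{NY}. Without it, Sinha and Vaze \cite{SV} obtained $O(\sqrt T)$ regret and $O(\sqrt T\log T)$ clipped violation; see also \cite{YLL}. At the same regret, the clipped violation was reduced to $O(T^{1/3})$ in the plane \cite{BMV} and to $O(\sqrt T)$ in any fixed dimension \cite{SS}. The result closest to ours is also due to Sarkar and Sinha \cite{SS}. For strongly convex constraints they obtain logarithmic regret and violation, but only under the hypothesis that their algorithm ends with nonnegative violation. This is a condition on the run rather than on the problem. Feedback delays were treated in \cite{CZP}.

Our starting point is the model-based augmented Lagrangian method (MALM) of Liu, Xiao and Zhang \cite{LXZ}. They were motivated by the fast convergence of multiplier methods in convex programming \cite{Ro}, yet their online bounds remain of order $\sqrt T$. Fast offline convergence rests on the curvature of the Lagrangian at the solution. Curved constraints with positive multipliers supply this curvature even when the objective is linear. We ask whether the same holds online: can a condition on the \emph{hindsight problem alone} give fast rates? The difficulty is that the constraints may start to matter only late, after a regret of order $\sqrt T$ has been incurred. That regret must then be won back.

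We show that it can be. Let the price $P$ be the difference between the best total losses with and without the functional constraints. Assume a bounded decision set, Lipschitz convex losses, and Lipschitz $\mu$-strongly convex constraints with a common feasible point. Our contributions are as follows.
\begin{itemize}
\item We propose a shifted augmented Lagrangian method (SALM), which uses $T$, $\mu$ and the scale of the problem. Its long-term violation is $O(\mu^{-1}\log T)$ at all times, and its regret is
\[
O\Big(\min\Big\{\sqrt T,\ \frac{T\log T}{\mu P}\Big\}\Big).
\]
No condition is placed on the order of the data or on the run. The constants do not depend on the dimension, and one projection per round suffices.
\item With a known delay $\tau$, the logarithmic terms grow by a factor of at most $\tau+1$, and $\sqrt T$ becomes $\sqrt{(\tau+1)T}$. Under Slater's condition and for large $T$, the final violation can be made nonpositive at a logarithmic cost in regret.
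\item We prove that both logarithmic terms have the optimal order in high dimension, in the parameter ranges given in Section~\ref{sec:lower}. We also show that, on instances with $P\ge\rho T$, regret $o(\sqrt{(\tau+1)T})$ forces clipped violation $\Omega(\sqrt{(\tau+1)T}/\rho)$. Given $\rho$, SALM attains its fast rate with clipped violation of this order.
\end{itemize}
Relaxing a constraint to a long-term one can thus lower the optimal regret from $\sqrt T$ to $\log T$. To our knowledge, this is new even for a single known ball constraint.

Several ingredients are borrowed. Conservative models come from \cite{AD,LXZ}, and the shift form of the augmented Lagrangian from Powell \cite{Po}. Proximal weights that accumulate curvature appear in \cite{BHR}. Multipliers proportional to the current violation appear in \cite{YL} and, as Polyak steps, in \cite{HA}. Bounding an exponentially growing weight through the trivial lower bound on regret follows \cite{SV}, and the treatment of delays follows \cite{ZLS}. The new element is a rule for the shift that saves slack while it is cheap and spends it when it is valuable.

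Section~\ref{sec:nodelay} presents the method without delay. Section~\ref{sec:delay} adds delays and proves the upper bounds. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} concludes.

\section{Shifted Augmented Lagrangian Methods without Feedback Delay}\label{sec:nodelay}
\subsection{Problem Statement}
In round $t=0,\dots,T-1$ the player submits $x_t\in\cC\subset\R^d$. It then receives a loss $f_t$ and constraint functions $g_t^{(1)},\dots,g_t^{(p)}$. Put $g_t:=\max_i g_t^{(i)}$.

\begin{assumption}\label{a1}
The set $\cC$ is compact and convex, with Euclidean diameter at most $1$.
\end{assumption}
\begin{assumption}\label{a2}
The functions $f_t$ and $g_t$ are convex and $1$-Lipschitz on $\cC$.
\end{assumption}
\begin{assumption}\label{a3}
The set $\mathcal K:=\{x\in\cC: g_t(x)\le0\text{ for all }t<T\}$ is nonempty.
\end{assumption}
The unit constants only fix the scales of $x$, $f_t$ and $g_t$. Let $x^*$ and $x^\circ$ minimize $\sum_{t<T}f_t$ over $\mathcal K$ and over $\cC$, respectively. Define
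\[
\Reg(T):=\sum_{t<T}[f_t(x_t)-f_t(x^*)],\qquad
\Vio(n):=\sum_{t<n}g_t(x_t),\qquad
\Vio_+(T):=\sum_{t<T}[g_t(x_t)]_+ ,
\]
where $[a]_+=\max\{a,0\}$. The regret is that of \cite{LXZ}, and $\Vio(T)$ dominates each componentwise violation considered there. The \emph{price} of the constraints is
\[
P:=\sum_{t<T}[f_t(x^*)-f_t(x^\circ)]\in[0,T].
\]
It does not depend on the order of the rounds. The condition $P\ge\rho T$ says that the constraints cost at least $\rho$ per round on average.

\subsection{Algorithm Development}
The method sees $f_t$ and $g_t$ through models $F_t$ and $G_t$ built at $x_t$.
\begin{assumption}\label{a4}
There are constants $\mu\in(0,1]$ and $\omega\ge0$ such that the following hold on $\cC$ for every $t$.
\begin{itemize}
\item[(i)] $F_t$ is convex and $1$-Lipschitz, $F_t\le f_t$, and $F_t(x_t)=f_t(x_t)$.
\item[(ii)] $G_t$ is $\mu$-strongly convex and $1$-Lipschitz, $G_t\le g_t$, and $G_t(x_t)\ge g_t(x_t)-\omega$.
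\end{itemize}
\end{assumption}
Strongly convex constraints are the main case, and they allow $\omega=0$.

Up to an additive constant, the augmented Lagrangian with penalty $\sigma$ and multiplier estimate $-\sigma\theta$ is
\[
F_t(x)+\frac\sigma2[G_t(x)-\theta]_+^2 .
\]
We call $\theta$ the \emph{shift}. Classical methods and MALM keep $\theta\le0$, so they only tighten the constraint. We allow both signs. We also replace the function $v\mapsto\frac\sigma2[v-\theta]_+^2$ by its tangent at $v=G_t(x_t)$, whose slope serves as the multiplier $\lambda_t$.

The formulas below contain an integer $k$, which equals $1$ in this section. Choose an allowance $H\in[0,\infty]$ for the clipped violation, and set
\begin{equation}\label{eq:init}
B:=\frac{32k}{\mu}\log\frac{3T}{k},\qquad \alpha_0:=2k,\qquad z_0:=k .
\end{equation}
Given the proximal weight $\alpha_t$ and the \emph{deficit} $z_t$, compute
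\begin{equation}\label{eq:shift}
\delta_t:=\frac{k}{\alpha_t},\qquad
a_t:=\frac1T\min\Big\{H,\frac{z_t^2}{6B}\Big\},\qquad
b_t:=\frac{4z_t\delta_t}{B},\qquad
\theta_t:=a_t-b_t ,
\end{equation}
\begin{equation}\label{eq:mult}
r_t:=[G_t(x_t)-\theta_t]_+,\qquad \lambda_t:=\frac{\alpha_t}{8k}\,r_t .
\end{equation}
The two scalars are then updated by
\begin{equation}\label{eq:upd}
\alpha_{t+1}:=\alpha_t+\mu\lambda_t+\delta_t,\qquad
z_{t+1}:=[z_t+4\delta_t-\lambda_t\theta_t]_+ .
\end{equation}

\begin{algo}[SALM]\label{alg1}
Choose $x_0\in\cC$ and initialize by \eqref{eq:init} with $k=1$. For $t=0,\dots,T-1$:
\begin{enumerate}
\item Submit $x_t$, receive $f_t$ and $g_t$, and form $F_t$ and $G_t$.
\item Compute $\theta_t$ and $\lambda_t$ by \eqref{eq:shift} and \eqref{eq:mult}.
\item Set $x_{t+1}=\argmin_{x\in\cC}\{F_t(x)+\lambda_tG_t(x)+\frac{\alpha_t}2\|x-x_t\|^2\}$.
\item Update $\alpha_{t+1}$ and $z_{t+1}$ by \eqref{eq:upd}.
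\end{enumerate}
\end{algo}

The next theorem is the case $\tau=0$ of Theorems~\ref{th:reg} and~\ref{th:vio}. All our upper bounds hold for each individual sequence, so the data may react to the player's decisions.

\begin{theorem}\label{th:main}
Under Assumptions \ref{a1}--\ref{a4}, with $B=32\mu^{-1}\log(3T)$, Algorithm~\ref{alg1} satisfies
\[
\Reg(T)\le11\sqrt T,\qquad \Vio(n)\le B+\omega n\quad(n\le T),\qquad \Vio_+(T)\le B+H+\omega T .
\]
If moreover $P>0$ and $H\ge176\,T^{3/2}/P$, in particular if $P>0$ and $H=\infty$, then
\[
\Reg(T)\le\frac{80\,BT}{P}.
\]
\end{theorem}

\begin{remark}
Let $\omega=0$. The choice $H=\infty$ needs no information about $P$, but the theorem then gives no bound on $\Vio_+$. For a target $\rho$, take $H=176\sqrt T/\rho$. With $\mu$ and $\rho$ fixed, every instance with $P\ge\rho T$ then has
\[
\Reg(T)\le O(\log T),\qquad \Vio(T)\le O(\log T),\qquad \Vio_+(T)\le O(\sqrt T).
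\]
At the other extreme, $H=0$ gives $O(\sqrt T)$ regret and $O(\log T)$ clipped violation.
\end{remark}

\begin{remark}
The following informal picture explains \eqref{eq:shift}. The deficit $z_t$ is a running upper bound on the regret. While the total multiplier $\Lambda=\sum\lambda_t$ is small, the Lagrangian has little curvature and the deficit grows. Tightening the constraint by $b_t$ costs only $\lambda_tb_t$, however, so slack is cheap during this period. The method saves slack of order $z^2/B$ and releases it over the horizon through $a_t$. Each unit of multiplier that arrives later repays $a_t$, so roughly $dz/d\Lambda=-z^2/(6BT)$. This drives $z$ down to order $BT/\Lambda$ from any starting value. Finally, either $\Lambda$ is at least of order $P$ or the regret is negative.
\end{remark}

\subsection{Examples of Model}
\textit{Plain Model.} If every $g_t^{(i)}$ is $\mu$-strongly convex, take $F_t=f_t$, $G_t=g_t$ and $\omega=0$. This covers the online quadratically constrained programs of \cite{LXZ} when their constraint matrices are uniformly positive definite.

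\textit{Quadratic Model.} Let $u_t\in\partial f_t(x_t)$ and $v_t\in\partial g_t(x_t)$. Scale the problem so that $\|u_t\|\le1$ and $\|v_t\|\le\frac12$, and let $\mu\le\frac12$. Put
\[
F_t(x)=f_t(x_t)+\iprod{u_t}{x-x_t},\qquad
G_t(x)=g_t(x_t)+\iprod{v_t}{x-x_t}+\frac\mu2\|x-x_t\|^2-\omega .
\]
For $\mu$-strongly convex constraints, Assumption~\ref{a4} holds with $\omega=0$. Step 3 becomes the projection of $x_t-(u_t+\lambda_tv_t)/(\alpha_t+\mu\lambda_t)$ onto $\cC$.

\textit{Lowered Quadratic Model.} A positive $\omega$ covers weaker curvature. Suppose that, for fixed $q>2$ and $c>0$,
\[
g_t(x)\ge g_t(x_t)+\iprod{v_t}{x-x_t}+c\|x-x_t\|^q .
\]
Then the quadratic model is valid with $\omega=\frac\mu2(\frac{\mu}{2c})^{2/(q-2)}$. Take $\mu$ of order $T^{-\beta}$, where $\beta=\frac{q-2}{2q-2}<\frac12$, and take $H=\infty$. The long-term violation is $O(T^\beta\log T)$, and so is the regret when $P=\Omega(T)$. For arbitrary convex constraints, $\omega=\mu/2$ is always valid.

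\section{Shifted Augmented Lagrangian Methods with Feedback Delays}\label{sec:delay}
\subsection{Problem Statement and Algorithm Development}
Now $f_t$ and $g_t$ arrive only after $x_{t+\tau}$ has been submitted, where the delay $0\le\tau<T$ is known. From here on,
\[
k:=\tau+1,\qquad N:=T/k\ge1 .
\]

\begin{algo}[SALM with delays]\label{alg2}
Choose $x_0=\dots=x_\tau\in\cC$ and initialize by \eqref{eq:init}. For $t=0,\dots,T-1$:
\begin{enumerate}
\item After submitting $x_{t+\tau}$, receive $f_t$ and $g_t$, and form $F_t$ and $G_t$ at $x_t$.
\item Compute $\theta_t$ and $\lambda_t$ by \eqref{eq:shift} and \eqref{eq:mult}.
\item Set $x_{t+\tau+1}=\argmin_{x\in\cC}\{F_t(x)+\lambda_tG_t(x)+\frac{\alpha_t}2\|x-x_{t+\tau}\|^2\}$.
\item Update $\alpha_{t+1}$ and $z_{t+1}$ by \eqref{eq:upd}.
\end{enumerate}
\end{algo}
Decisions with index at least $T$ occur only in the analysis. Unlike in \cite{LXZ}, the proximal term is centered at the newest decision, so all rounds share the accumulated curvature.

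\subsection{Properties of Model}
Since $G_t(x^*)\le g_t(x^*)\le0$ and $G_t$ is $1$-Lipschitz,
\begin{equation}\label{eq:G1}
G_t\le1\quad\text{on }\cC .
\end{equation}
Write $y_t:=x_{t+\tau}$, $\phi_t:=F_t+\lambda_tG_t$ and $L_t:=1+\lambda_t$. The function $\phi_t$ is $L_t$-Lipschitz. The objective in Step 3 is $(\alpha_t+\mu\lambda_t)$-strongly convex and is minimized at $y_{t+1}$. Hence, for all $y\in\cC$,
\begin{equation}\label{eq:three}
\phi_t(y_{t+1})+\frac{\alpha_t}2\|y_{t+1}-y_t\|^2+\frac{\alpha_t+\mu\lambda_t}2\|y-y_{t+1}\|^2
\le\phi_t(y)+\frac{\alpha_t}2\|y-y_t\|^2 .
\end{equation}
Taking $y=y_t$ gives $\|y_{t+1}-y_t\|\le L_t/\alpha_t$. Since $x_t=y_{[t-\tau]_+}$, it follows that
\begin{equation}\label{eq:move}
\phi_t(x_t)-\phi_t(y_{t+1})\le\sum_{s=[t-\tau]_+}^{t}\frac{L_tL_s}{\alpha_s}.
\end{equation}

\subsection{Performance Analysis}
Assumptions \ref{a1}--\ref{a4} are in force throughout this subsection. Put
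\[
R_n:=\sum_{t<n}r_t,\qquad \Lambda_n:=\sum_{t<n}\lambda_t,\qquad Z:=11\sqrt{kT}.
\]
We will often use $B\ge32k/\mu\ge32k$ and the identities
\begin{equation}\label{eq:id}
\alpha_n=2k+\mu\Lambda_n+\sum_{t<n}\delta_t,\qquad
z_{t+1}=\Big[z_t+4\delta_t+\frac{r_t}{2B}z_t-\lambda_ta_t\Big]_+ .
\end{equation}
The second one holds because $\lambda_t\delta_t=r_t/8$. We begin with the scalar sequences.

\begin{lemma}\label{lem:scalar}
We have $\sum_{t<T}\delta_t\le\sqrt{2kT}$ and $\sum_{t<T}\delta_t^2\le\frac k2\log(1+N)$. If $R_n\le B$ for some $n\le T$, then
\begin{equation}\label{eq:grow}
z_t\le\sqrt e\,\Big(z_s+4\sum_{l=s}^{t-1}\delta_l\Big)\quad\text{and}\quad z_t\le Z\qquad(0\le s\le t\le n),
\end{equation}
and $r_t\le2$ for all $t\le\min\{n,T-1\}$.
\end{lemma}
\begin{proof}
From $\alpha_{t+1}\ge\alpha_t+k/\alpha_t$ we get $\alpha_t^2\ge4k^2+2kt$, that is, $\delta_t^2\le k/(4k+2t)$. Comparison with integrals gives the first two claims.

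By \eqref{eq:id},
\begin{equation}\label{eq:one}
z_{t+1}\le\Big(1+\frac{r_t}{2B}\Big)(z_t+4\delta_t).
\end{equation}
If $R_n\le B$, then $\prod_{t<n}(1+\frac{r_t}{2B})\le\sqrt e$, which proves the first part of \eqref{eq:grow}. With $s=0$ it yields $z_t\le\sqrt e\,(1+4\sqrt2)\sqrt{kT}\le Z$. Together with \eqref{eq:id}, it also yields $z_t\le8\alpha_t$. Therefore $b_t\le32k/B\le1$ and $\theta_t\ge-1$. Now \eqref{eq:G1} gives $r_t\le2$.
\end{proof}

The next lemma shows that the deficit bounds the regret.

\begin{lemma}\label{lem:primal}
Let $n\le T$ and suppose that $r_t\le2$ for all $t<n$. Then, for every $y\in\cC$,
\[
\sum_{t<n}[f_t(x_t)-f_t(y)]+\frac58\sum_{t<n}\lambda_tr_t\le z_n+\sum_{t<n}\lambda_tG_t(y).
\]
\end{lemma}
\begin{proof}
Sum \eqref{eq:three} over $t<n$, using $\alpha_t+\mu\lambda_t=\alpha_{t+1}-\delta_t$ and Assumption~\ref{a1}. This gives
\begin{equation}\label{eq:p1}
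\sum_{t<n}[\phi_t(y_{t+1})-\phi_t(y)]\le k+\frac12\sum_{t<n}\delta_t .
\end{equation}
For $t<n$ we have
\[
\frac{\alpha_{t+1}}{\alpha_t}=1+\frac{\mu r_t}{8k}+\frac{k}{\alpha_t^2}\le1+\frac1{2k}.
\]
Thus $\alpha_t\le2\alpha_s$ for every index $s$ in \eqref{eq:move}, and so
\[
\frac{L_tL_s}{\alpha_s}\le\frac{L_t^2+L_s^2}{2\alpha_s}\le\frac{L_t^2}{\alpha_t}+\frac{L_s^2}{2\alpha_s}.
\]
When \eqref{eq:move} is summed, each index occurs at most $k$ times as $t$ and at most $k$ times as $s$. Since $L_t^2\le2+2\lambda_t^2$, we obtain
\begin{equation}\label{eq:p2}
\sum_{t<n}[\phi_t(x_t)-\phi_t(y_{t+1})]\le\frac{3k}2\sum_{t<n}\frac{L_t^2}{\alpha_t}
\le3\sum_{t<n}\delta_t+\frac38\sum_{t<n}\lambda_tr_t .
\end{equation}
Moreover, $\phi_t(x_t)=f_t(x_t)+\lambda_t\theta_t+\lambda_tr_t$ and $\phi_t(y)\le f_t(y)+\lambda_tG_t(y)$. Add \eqref{eq:p1} and \eqref{eq:p2}. The claim follows because \eqref{eq:upd} implies $z_n\ge k+\sum_{t<n}(4\delta_t-\lambda_t\theta_t)$.
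\end{proof}

We now verify the hypotheses of both lemmas. The weight $\alpha_n$ grows exponentially in $R_n$, while Lemma~\ref{lem:primal} keeps it polynomial in $N$.

\begin{lemma}\label{lem:res}
For every $n\le T$ we have $R_n\le9B/16$.
\end{lemma}
\begin{proof}
We use induction, starting from $R_0=0$. Suppose that $R_{n-1}\le9B/16$. By Lemma~\ref{lem:scalar}, $r_t\le2$ for $t<n$. Hence $R_n\le9B/16+2\le B$, and the same lemma gives $z_n\le Z\le11T$.

Apply Lemma~\ref{lem:primal} with $y=x^*$. Since $f_t(x_t)-f_t(x^*)\ge-1$, we get $\frac58\sum_{t<n}\lambda_tr_t\le12T$. As $\lambda_tr_t=8k\lambda_t^2/\alpha_t$, this implies $\sum_{t<n}\lambda_t^2/\alpha_t\le\frac52N$. By the Cauchy--Schwarz inequality and the monotonicity of $\alpha_t$,
\[
\Lambda_n\le\sqrt{\tfrac52N\cdot T\alpha_n}\le\frac{\alpha_n}2+\frac54kN^2 .
\]
Inserting this in \eqref{eq:id} gives $\alpha_n\le k(4+2\sqrt{2N}+\frac52N^2)\le10kN^2$.

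On the other hand, $\alpha_{t+1}\ge\alpha_t(1+\frac{\mu r_t}{8k})$, and $\log(1+v)\ge\frac89v$ for $v\in[0,\frac14]$. Therefore
\[
\frac{\mu R_n}{9k}\le\log\frac{\alpha_n}{\alpha_0}\le\log(5N^2)\le2\log(3N),
\]
which is the claim for $n$.
\end{proof}

The conclusions of Lemmas~\ref{lem:scalar} and~\ref{lem:primal} thus hold for all $n\le T$, and we can prove the main result.

\begin{theorem}\label{th:reg}
Under Assumptions \ref{a1}--\ref{a4}, Algorithm~\ref{alg2} satisfies $\Reg(T)\le11\sqrt{(\tau+1)T}$. If $P>0$ and $H\ge176\,T\sqrt{(\tau+1)T}/P$, then also
\[
\Reg(T)\le\frac{80\,BT}{P},\qquad\text{where } B=\frac{32(\tau+1)}{\mu}\log\frac{3T}{\tau+1}.
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:primal} with $y=x^*$ and with $y=x^\circ$, and use \eqref{eq:G1}. This gives
\begin{equation}\label{eq:two}
\Reg(T)\le z_T\le Z,\qquad \Reg(T)+P\le Z+\Lambda_T .
\end{equation}
The first claim follows. For the second, put $W:=BT/P$. If $P<4Z$, then $80W\ge640kT/Z\ge Z$, and we are done. We may therefore assume that $P\ge4Z$ and $\Reg(T)>0$. Then \eqref{eq:two} gives $\Lambda_T\ge3P/4$.

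We first find a final interval with large curvature and large total multiplier. Let $s\ge1$ be the first index with $\Lambda_s\ge P/4$. By \eqref{eq:id},
\[
\alpha_{s-1}\le4\sqrt{kT}+P/4\le P/2 ,
\]
so $\lambda_{s-1}\le\alpha_{s-1}/4\le P/8$ and $\Lambda_s\le3P/8$. For $t\ge s$ we have $\alpha_t\ge\mu P/4$. Consequently,
\begin{equation}\label{eq:late}
\sum_{t=s}^{T-1}\lambda_t\ge\frac{3P}8,\qquad 4\sum_{t=s}^{T-1}\delta_t\le\frac{16kT}{\mu P}\le\frac W2 .
\end{equation}

Next we show that $\zeta:=\min_{s\le t\le T}z_t$ is at most $48W$. We may assume that $\zeta\ge W$. Then the positive part in \eqref{eq:id} is inactive for $s\le t<T$. With the convention $T/\infty=0$, define
\[
\psi(z):=\frac{Tz}{H}-\frac{6BT}{z}\quad(z>0),\qquad Q:=\frac{TZ}{H}+\frac{6BT}{\zeta}.
\]
The function $\psi$ is increasing and concave. For $s\le t<T$, the definition of $a_t$ gives $a_t\psi'(z_t)\ge1$, and $\zeta\le z_t\le Z$ gives $z_t\psi'(z_t)\le Q$. By concavity and \eqref{eq:id},
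\[
\psi(z_{t+1})-\psi(z_t)\le\psi'(z_t)\Big(4\delta_t+\frac{r_t}{2B}z_t-\lambda_ta_t\Big)
\le Q\Big(\frac{4\delta_t}{\zeta}+\frac{r_t}{2B}\Big)-\lambda_t .
\]
Sum over $s\le t<T$. Using \eqref{eq:late}, $R_T\le B$ and $\psi(z_s)-\psi(z_T)\le Q$, we obtain
\[
\frac{3P}8\le Q+Q\Big(\frac{W}{2\zeta}+\frac12\Big)\le2Q .
\]
The hypothesis on $H$ says that $TZ/H\le P/16$. Hence $6BT/\zeta\ge P/8$, that is, $\zeta\le48W$.

Finally, apply \eqref{eq:grow} from an index where the minimum $\zeta$ is attained. With \eqref{eq:two} and \eqref{eq:late}, this gives
\[
\Reg(T)\le z_T\le\sqrt e\,(48W+W/2)\le80W .\qedhere
\]
\end{proof}

It remains to show that the slack released through $a_t$ is covered by the slack saved through $b_t$.

\begin{theorem}\label{th:vio}
Under Assumptions \ref{a1}--\ref{a4}, Algorithm~\ref{alg2} satisfies
\[
\Vio(n)\le B+\omega n\quad\text{for all }n\le T,\qquad \Vio_+(T)\le B+H+\omega T .
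\]
\end{theorem}
\begin{proof}
By Assumption~\ref{a4} and \eqref{eq:mult},
\begin{equation}\label{eq:gt}
g_t(x_t)\le\omega+r_t+a_t-b_t .
\end{equation}
Since $0\le a_t\le H/T$ and $b_t\ge0$, the bound on $\Vio_+$ follows from Lemma~\ref{lem:res}.

Now square \eqref{eq:one} and iterate, using $\prod_{t<T}(1+\frac{r_t}{2B})^2\le e\le3$. For every $t\le n$, Lemma~\ref{lem:scalar} gives
\[
z_t^2\le3\Big(k^2+8\sum_{l<n}z_l\delta_l+16\sum_{l<n}\delta_l^2\Big)
\le3k^2+6B\sum_{l<n}b_l+24k\log(1+N).
\]
Because $a_t\le z_t^2/(6BT)$ and $B\ge32k\log(3N)$, it follows that
\[
\sum_{t<n}a_t\le\sum_{t<n}b_t+\frac{3k^2+24k\log(1+N)}{6B}\le\sum_{t<n}b_t+k .
\]
Summing \eqref{eq:gt} now gives $\Vio(n)\le\omega n+9B/16+k\le\omega n+B$.
\end{proof}

Slater's condition, which is assumed in \cite{LXZ}, removes the final violation altogether.

\begin{corollary}
Let Assumptions \ref{a1}--\ref{a4} hold with $\omega=0$. Suppose that some $\widehat x\in\cC$ satisfies $g_t(\widehat x)\le-\varepsilon_0$ for all $t$, where $\varepsilon_0\ge B/T$. Run Algorithm~\ref{alg2} with $G_t+B/T$ in place of $G_t$. Then $\Vio(T)\le0$, and the bounds of Theorem~\ref{th:reg} hold with $B/\varepsilon_0$ added.
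\end{corollary}
\begin{proof}
Apply Theorems~\ref{th:reg} and~\ref{th:vio} to the constraints $g_t+B/T\le0$, whose price is at least $P$. With $\eta=B/(\varepsilon_0T)$, the point $(1-\eta)x^*+\eta\widehat x$ satisfies these constraints. Its total loss exceeds that of $x^*$ by at most $\eta T=B/\varepsilon_0$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
In this section $T=kN$ with $N$ an even integer, $\mu\in(0,\frac12]$ and $\rho\in(0,\frac18]$. The set $\cC$ is the ball of radius $\frac12$ about the origin. Every instance satisfies Assumptions \ref{a1}--\ref{a3} and has $\mu$-strongly convex constraints. The algorithm is arbitrary: it may be randomized and may see entire functions, subject to the delay $\tau$.

We split the rounds into blocks $j=0,\dots,N-1$ of length $k$ and keep the data constant on each block. The data of block $j$ depend on independent uniform signs $\xi_0,\dots,\xi_j$. Because of the delay, the decisions in block $j$ are independent of $\xi_j$. Expectations are over the signs and the algorithm, and $\bfe_0,\bfe_1,\dots$ are orthonormal vectors. The use of orthogonal increments follows \cite{ABRT}.

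\subsection{Regret at a Given Price}
\begin{theorem}\label{th:lb1}
Let $J=\lceil1/(8\mu^2\rho^2)\rceil<N$. In dimension $N+1$ there is a random instance with linear losses, one fixed known constraint and $P\ge\rho T$, on which every algorithm has
\[
\E[\Reg(T)+8\rho\,\Vio(T)]\ge\frac{k}{64\mu\rho}\log\frac{N+1}{J+1}.
\]
\end{theorem}
\begin{proof}
Let $g(x)=\frac12\iprod{\bfe_0}{x}+\frac\mu2\|x\|^2$ and $\nu=4\rho$. Put
\[
S=\sum_{i=J+1}^N\frac1{4i^2}\le\frac1{4J}\le\frac{\mu^2\nu^2}8,\qquad m_0=\sqrt{\nu^2-S}\,\bfe_0 .
\]
The loss in block $j$ is $-\iprod{w_j}{x}$. For $j<J$, let $w_j=m_{j+1}=m_0$. For $j\ge J$, let
\[
w_j=m_j+\frac{\xi_j}2\bfe_{j+1},\qquad m_{j+1}=m_j+\frac{\xi_j}{2(j+1)}\bfe_{j+1}.
\]
Then $\sum_{i<j}w_i=jm_j$, $\|m_j\|\le\|m_N\|=\nu$ and $\|w_j\|\le1$. For all vectors $m$ and $x$,
\begin{equation}\label{eq:lag}
-\iprod{m}{x}+2\nu g(x)\ge-\frac{\|m-\nu\bfe_0\|^2}{4\mu\nu},
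\end{equation}
with equality at $x=(m-\nu\bfe_0)/(2\mu\nu)$.

Take this point for $m=m_N$. It satisfies $g(x)=0$ because $\|m_N\|=\nu$. Its norm is at most $\frac14$ because $\|m_N-\nu\bfe_0\|^2\le2S$. By \eqref{eq:lag} it is therefore the optimum $x^*$, and $P\ge T\nu(\frac12-\frac14)=\rho T$.

For $t$ in block $j$ we have $\E\iprod{w_j}{x_t}=\E\iprod{m_j}{x_t}$. Hence \eqref{eq:lag} gives
\[
\E[\Reg(T)+2\nu\Vio(T)]\ge\frac{k}{4\mu\nu}\sum_{j<N}\big(\|m_N-\nu\bfe_0\|^2-\|m_j-\nu\bfe_0\|^2\big)
=\frac{k}{4\mu\nu}\sum_{i=J+1}^N\frac{i}{4i^2}.
\]
The claim follows from $\sum_{i=J+1}^N1/i\ge\log\frac{N+1}{J+1}$.
\end{proof}

Suppose that $\mu\rho\ge N^{-1/4}$ and $\rho\le1/400$. Then $J+1\le\sqrt N$, so the right side in Theorem~\ref{th:lb1} is at least $2^{-13}B/\rho$, while $8\rho B\le2^{-14}B/\rho$. Every algorithm with $\E\Vio(T)\le B$ thus has $\E\Reg(T)\ge2^{-14}B/\rho$. In this range, the bound $80B/\rho$ from Theorem~\ref{th:reg} is optimal in $T$, $\tau$, $\mu$ and $\rho$ simultaneously, up to an absolute constant.

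\subsection{Clipped Violation}
\begin{theorem}\label{th:lb2}
In dimension $2$ there is a random instance with linear losses, one fixed known constraint and $P\ge\rho T$, on which every algorithm has
\[
\E[\Reg(T)+16\rho\,\Vio_+(T)]\ge\frac{\sqrt{kT}}6 .
\]
\end{theorem}
\begin{proof}
Let $g(x)=\|x\|^2-\frac1{16}$, so that $\|x\|\le\frac14+2g(x)$ for all $x$. The loss in block $j$ is $-\iprod{w_j}{x}$, and we write $U_j=\sum_{i<j}w_i$. For $j<N/2$, let $w_j$ be $\xi_j$ times a unit vector orthogonal to $U_j$, chosen from the earlier signs. Then $\|U_{N/2}\|=\sqrt{N/2}$. For $j\ge N/2$, let $w_j=8\rho\,U_{N/2}/\|U_{N/2}\|$. We obtain
\[
P=-\sum_{t<T}f_t(x^*)=\frac k4\|U_N\|=\frac14\sqrt{\frac{kT}2}+\rho T .
\]
The player's expected loss in the first half is zero. Its loss in the second half is at least
\[
-8\rho\sum_{t=T/2}^{T-1}\|x_t\|\ge-\rho T-16\rho\,\Vio_+(T).
\]
The claim follows since $4\sqrt2\le6$.
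\end{proof}

An algorithm that is always feasible therefore has regret $\Omega(\sqrt{kT})$, despite the linear price. In particular, the condition at every time in \cite{HLGS} cannot be replaced by a condition at time $T$ alone. More generally, expected regret at most $\sqrt{kT}/12$ forces $\E\Vio_+(T)\ge\sqrt{kT}/(192\rho)$. So the allowance $H=176\sqrt{kT}/\rho$ required by Theorem~\ref{th:reg} has the optimal order.

\subsection{Long-term Violation}
\begin{theorem}\label{th:lb3}
Let $J=\lceil\mu^{-2}\rceil$. In dimension $N$ there is a random instance with zero losses on which every algorithm has
\[
\E\Vio(T)\ge\frac{k}{16\mu}\log\Big(1+\frac{N}{J+1}\Big).
\]
\end{theorem}
\begin{proof}
Put
\[
\beta_j=\frac1{2\mu(j+J+1)},\qquad c_j=\sum_{i<j}\beta_i\xi_i\bfe_i,\qquad
S_j=\sum_{i=j}^{N-1}\beta_i^2\le\frac1{4\mu^2(j+J)} .
\]
The constraint function in block $j$ is
\[
\frac12\big(\beta_j-\xi_j\iprod{\bfe_j}{x}\big)+\frac\mu2\big(\|x-c_j\|^2-S_j\big).
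\]
Since $\|c_j\|^2\le S_0\le\frac14$, all $c_j$ lie in $\cC$ and these functions are $1$-Lipschitz there. They all vanish at $c_N$, so the instance is feasible. For $t$ in block $j$, independence and $J\ge4$ give
\[
\E g_t(x_t)\ge\frac1{4\mu(j+J+1)}-\frac1{8\mu(j+J)}\ge\frac1{16\mu(j+J+1)} .
\]
Summing over all rounds proves the claim.
\end{proof}

For $\mu\ge N^{-1/4}$ this lower bound is $\Omega(B)$, which matches Theorem~\ref{th:vio} with $\omega=0$.

\section{Conclusion}\label{sec:conc}
For strongly convex long-term constraints with a common feasible point, a linear price in hindsight is enough for logarithmic regret and logarithmic violation. The losses may be arbitrary Lipschitz convex functions in any order, and a known delay costs a factor $\tau+1$. The mechanism is a shift of the augmented Lagrangian that can take either sign. Theorem~\ref{th:lb2} shows that the resulting excursions outside the feasible set are necessary.

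The method needs the horizon and a valid curvature constant. Its numerical constants have not been optimized, and we have not tested it experimentally. A horizon-free version with the same bounds remains open here: restarting does not obviously work, because the price belongs to the whole sequence and not to its segments.

\end{document}
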